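# Retimed Plan-Time Statistics: The Optimal Exponent for Dec-POMDPs with Delayed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents in a decentralized POMDP share their observations after a delay, planning can use a statistic whose size is independent of the horizon but exponential in the delay. This paper determines the best possible exponent in the worst case. For arbitrary pairwise delays we define a number $\lambda$, in closed form, from the delays and the sizes of the observation sets. Shifting the agents' clocks against each other yields a sufficient statistic that consists of a state belief and roughly $2^\lambda$ bits. This can be exponentially shorter than the past joint policy on which existing statistics are based. Matching lower bounds hold for a fixed team whose observation sets have power-of-two sizes, as the delays are scaled up. On models of polynomial size and exponential horizon, earning even one percent of the optimal reward can require $\Omega(2^\lambda)$ bits of memory. Deciding whether the maximal reward can be earned forever takes doubly exponential time, with the same top exponent $\lambda$ to leading order. The lower bounds use no complexity assumption.

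## 1 Introduction

Teams of robots, sensors or network nodes can often share everything they observe, but only after some time. The decentralized partially observable Markov decision process (Dec-POMDP) with delayed communication is a standard model of such teams. Witsenhausen [1971] conjectured that the shared information can be replaced by a belief over the delayed state. Varaiya and Walrand [1978] showed that this fails for delays of two or more steps. Correct formulations also keep track of the decision rules used since the last shared observation [Ooi and Wornell, 1996; Oliehoek *et al.*, 2008; Nayyar *et al.*, 2011].

This *past joint policy* is expensive. Its description is exponentially long in the delay, so dynamic programming over it is doubly exponential. Oliehoek [2013] replaced it by a sufficient plan-time statistic that merges equivalent past policies. In his experiments, which concern teams without communication, the savings ranged from none to several orders of magnitude. This leaves open how small a sufficient statistic can be guaranteed to be, and whether a different kind of planner could avoid the cost.

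We answer both questions at the level of the exponent. Suppose that agent $i$ observes $r_i$ bits per stage and that they reach agent $j$ after $d_{ij}$ stages. Define

$$r=\sum_i r_i,\qquad \bar d_j=\frac1r\sum_i r_i d_{ij},\qquad \lambda=\sum_i r_i\max_j\,(d_{ij}-\bar d_j). \tag{1.1}$$

Our first contribution is a *retimed* statistic. Apart from a state belief, its length has exponent $\lambda$. For two agents with delay $k$, the exponent drops from $k\max(r_1,r_2)$ to $k$ times the harmonic mean of $r_1$ and $r_2$.

Our second contribution shows that $\lambda$ is optimal in the worst case, for any fixed integer rates and any delay matrix as it is scaled up. The memory bound applies to every way of summarizing histories recursively, at horizons exponential in the delay. The time bound applies to every deterministic algorithm for an infinite-horizon decision problem. In the hard models the observations are independent coin flips that no action influences, so the cost does not come from signaling.

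We build on the coordinator of Nayyar *et al.* [2011; 2013], which observes what all agents know at a given stage. Mahajan and Nayyar [2015] apply it to unequal delays, and Dave and Malikopoulos [2019] refine it using what subgroups of agents know at a given stage. Our planner instead groups decisions that belong to *different* stages. The name and the idea of shifting clocks come from circuit retiming [Leiserson and Saxe, 1991]. A related shift underlies the equivalence of observation and action delays [Katsikopoulos and Engelbrecht, 2003; Sintes *et al.*, 2026]. The lower bounds use the familiar device of questioning separated agents about a large table [Peterson and Reif, 1979; Feige and Shamir, 1989; Bernstein *et al.*, 2002]. What we add is a way to preserve a table of the optimal size indefinitely, although every question soon becomes public.

Section 2 gives the background. Section 3 introduces the retimed statistic, and Section 4 presents the lower bounds. Section 5 works out examples, Section 6 lists open questions, and Section 7 concludes.

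## 2 Background

Logarithms are to base 2. Constants in $O(\cdot)$ may depend on the number of agents.

### 2.1 Dec-POMDPs with Delays

**Definition 1** (Delayed Dec-POMDP). A *delayed Dec-POMDP* consists of

- $n\ge2$ agents, with finite action sets $\mathcal A_i$ and observation sets $\mathcal O_i$, where $r_i=\log|\mathcal O_i|\ge1$,
- a finite state set $\mathcal S$ and an initial belief $b_0$,
- probabilities $\Pr(s_{t+1},o_{t+1}\mid s_t,a_t)$, for joint actions $a_t\in\mathcal A=\prod_i\mathcal A_i$,
- rewards $R(s,a)\in[0,1]$,
- integer delays $d_{ij}\ge0$, with maximum $D\ge1$.

At stage $u\ge0$, agent $j$ knows exactly the observations $o_{i,t}$ with $1\le t\le u-d_{ij}$.

The case $d_{jj}=0$ and $d_{ij}=k$ for $i\neq j$ is *$k$-step delayed communication*. For horizon $h$, the team maximizes the expected total reward of stages $0,\dots,h-1$. Deterministic policies suffice. An infinite-horizon joint policy is *perfect* if it almost surely earns reward 1 at every stage.

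**Definition 2** (Controller). An *$M$-bit controller* has a memory with at most $2^M$ values. At each stage it computes a new memory from the old one and the observations that have just arrived, and then computes an action from the new memory. Both maps may depend on the stage and on a random seed that is shared by the team and independent of the process noise.

### 2.2 Existing Statistics

Under $k$-step delay, the optimal value at stage $t$ depends on the belief $b_{t-k}$ and on the past joint policy $\varphi_t^k$, a tuple of depth-$k$ policy trees [Oliehoek *et al.*, 2008]. For fixed action and observation sets, these trees take $\Theta(2^{k\max_i r_i})$ bits. The statistic of Oliehoek [2013] is the distribution they induce over the state and the last $k$ joint observations. It has $|\mathcal S|2^{kr}$ entries.

Both quantities depend on the messages received, so agents who act on them must also track them during execution. A recursively updated statistic of this kind, together with $O(Dr)$ bits of recent observations, is the memory of a controller. A lower bound for controllers is therefore a lower bound for all such statistics.

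## 3 Retimed Plan-Time Statistics

### 3.1 Retimings

**Definition 3** (Retiming). A *retiming* is a pair of integer vectors $\tau,\beta$ such that $w_{ij}\triangleq\tau_i+\beta_j-d_{ij}\ge0$ for all $i,j$. Its *width* and *span* are

$$w=\max_j\sum_i r_iw_{ij},\qquad \kappa=\max_{i,j}\,(\tau_i+\beta_j).$$

A retiming defines a planner with its own step counter $m$. At step $m$ it has seen the *prefix*

$$P_m=(o_{i,t}:1\le t\le m-\tau_i).$$

It then selects a joint decision rule $\delta_m$. Component $j$ of this rule specifies the action of agent $j$ at stage $m+\beta_j$ as a function of

$$(o_{i,t}: m-\tau_i<t\le m-\tau_i+w_{ij}). \tag{3.1}$$

Actions at negative stages and observations with $t\le0$ are ignored. The first step is $m=-\max_j\beta_j$, when the prefix is empty.

Together, $P_m$ and (3.1) are exactly what agent $j$ knows at stage $m+\beta_j$. Hence *plans*, which map each prefix $P_m$ to a rule $\delta_m$, are the same thing as deterministic joint policies. The usual coordinator corresponds to the *synchronous* retiming $\beta_j=0$, $\tau_i=\max_jd_{ij}$.

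Write $e_i=\max_j(d_{ij}-\bar d_j)$, so that $\lambda=\sum_ir_ie_i$. Let $j(i)$ be an agent that attains this maximum.

**Lemma 1.** *Every retiming has width at least $\lambda$. The balanced retiming $\tau_i=\lceil e_i\rceil$, $\beta_j=\lceil\bar d_j\rceil$ has width less than $\lambda+2r$ and span at most $2D$.*

*Proof.* Take any retiming and any agent $l$, and put $j=j(l)$. Since $\beta_j\ge d_{lj}-\tau_l$,

$$w\ge\sum_ir_i(\tau_i+d_{lj}-\tau_l-d_{ij})=\sum_ir_i\tau_i-r\tau_l+re_l.$$

Averaging over $l$ with weights $r_l/r$ gives $w\ge\lambda$. The balanced vectors form a retiming because $e_i+\bar d_j\ge d_{ij}$. For every $j$ we have $\sum_ir_i(e_i+\bar d_j-d_{ij})=\lambda$, and rounding adds less than $2r$. Finally, $|e_i|\le D$ and $0\le\bar d_j\le D$. □

### 3.2 The Statistic

The planner may see an observation before it sees earlier observations that influenced it. A belief at a sufficiently old stage still suffices. Let $\bar\tau=\max_i\tau_i$ and $t_m=\max(0,m-\bar\tau)$.

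**Definition 4** (Retimed statistic). The statistic at step $m$ is $\sigma_m=(b,y,\varphi)$, where

- $b$ is the belief over $s_{t_m}$ given the joint history up to stage $t_m$,
- $y$ lists the observations in $P_m$ that are later than stage $t_m$,
- $\varphi$ lists the rules already chosen for the actions $a_{j,u}$ with $t_m\le u<m+\beta_j$, with the observations in $P_m$ substituted into them.

For horizon $h$, let the process continue past the horizon without reward. The planner stops after step $h-1+\bar\tau$, so it takes $h+\kappa$ steps. Its reward at step $m$ is $\mathbb E[R(s_{t_m},a_{t_m})\mid P_m]$ if $m\ge\bar\tau$, and zero otherwise.

**Theorem 1.** *For every delayed Dec-POMDP and every retiming, the reward of step $m$ and the conditional law of $\sigma_{m+1}$ depend on the past only through $(\sigma_m,\delta_m)$. Optimal joint policies are obtained by maximizing*

$$Q_m(\sigma_m,\delta_m)=R_m(\sigma_m,\delta_m)+\mathbb E\Big[\max_{\delta}Q_{m+1}(\sigma_{m+1},\delta)\,\Big|\,\sigma_m,\delta_m\Big],$$

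*where $R_m$ is the step reward and $Q=0$ after the last step. At each step, both $(y,\varphi)$ and $\delta_m$ take at most $2^B$ values, where*

$$B=(2^w+\kappa)\log|\mathcal A|+\kappa r .$$

*Proof.* See the appendix. □

### 3.3 Memory and Planning Time

Let $p_{\min}$ be the smallest positive probability in the model, and put $L=2+\log(1/p_{\min})$.

**Theorem 2.** *Let $B=(2^{\lambda+2r}+2D)\log|\mathcal A|+2Dr$. For every delayed Dec-POMDP:*

1. *For every horizon $h$ and $0<\varepsilon\le1$, controllers with $2B+O(|\mathcal S|\log(hDL/\varepsilon))$ bits come within $\varepsilon$ of the optimal total reward.*
2. *Once the model has been read, the existence of a perfect policy can be decided in time $2^{O(B+|\mathcal S|)}$.*

*Proof.* See the appendix. □

## 4 Lower Bounds

Throughout this section the rates $r_i$ are integers, so that observations are bit strings.

### 4.1 Optimality of the Exponent

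**Theorem 3.** *For all rates and delays with $\lambda\ge3r+2$, there is a delayed Dec-POMDP with $2^r(Dr)^{O(1)}$ states and $(Dr)^{O(1)}$ joint actions such that:*

1. *All observed bits are independent and uniform, whatever the agents do.*
2. *A perfect policy exists.*
3. *If one designated agent uses a controller with at most $2^{\lambda-3r}-3Dr-2$ bits, then the expected total reward is at most $2^{O(Dr)}$. This holds for every horizon and all policies of the other agents.*

For the next two results, fix the rates and a matrix $d$ with $\lambda(d)>0$. Use the delays $kd$, so that $\lambda=k\lambda(d)$. Constants may now depend on the rates and on $d$.

**Corollary 1.** *Let $c$ be a sufficiently large constant, and consider models with description length at most $k^c$ and horizon at most $2^{ck}$. As $k\to\infty$, controllers with $O(2^\lambda\log k)$ bits come within 1 of the optimal total reward on all of them. On some of them, $\Omega(2^\lambda)$ bits are needed to earn one percent of it.*

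*Proof.* In Theorem 2, $\log|\mathcal A|=O(\log k)$ and the terms without $2^\lambda$ are polynomial in $k$. For the lower bound, use Theorem 3 with horizon $\lfloor 2^{ck}\rfloor$. □

A long horizon is unavoidable here, since the entire joint history has at most $hr$ bits.

**Theorem 4.** *Let an instance $I$ consist of a model and the number $k$ in unary. The existence of a perfect policy can be decided in time $2^{2^{\lambda}\mathrm{poly}(|I|)}$. For no $\varepsilon\in(0,1)$ can it be decided deterministically in time*

$$2^{2^{(1-\varepsilon)\lambda}\,\mathrm{poly}(|I|)} .$$

*The lower bound holds even under the promise that either a perfect policy exists or every policy has long-run average reward zero.*

The same lower bound therefore applies to approximating the optimal average reward with error less than $1/2$.

**Corollary 2.** *For two agents with binary observations and $k$-step delayed communication, with $k$ given in unary, deciding whether a perfect policy exists is 2EXPTIME-complete.*

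Theorems 3 and 4 and Corollary 2 are proved in the appendix. They rest on a single construction, which forces the team to maintain a queue of about $2^\lambda$ symbols.

### 4.2 Queue Games

**Definition 5** (Queue game). A *queue game* has a finite alphabet $\Gamma$ with a blank $\bot$, a finite set $C$ of *controls*, and a relation $E\subseteq C\times\{0,1\}^2\times C$. Each control $c$ carries two symbols, $\mathrm{in}(c)$ and $\mathrm{out}(c)$. Some controls are marked as *erasing*.

A *configuration* of length $N\ge3$ is a pair $(c,q)$, where $q:\{0,\dots,N-1\}\to\Gamma$ satisfies $q(0)=\mathrm{in}(c)$ and $q(N-1)=\mathrm{out}(c)$. In each move an adversary picks a *coin* $\xi\in\{0,1\}^2$. The player must then pick a configuration $(c',q')$ such that $(c,\xi,c')\in E$ and, for $1\le x<N$,

$$q'(x)=\begin{cases}\bot&\text{if $c'$ is erasing,}\\ q(x-1)&\text{otherwise.}\end{cases}$$

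### 4.3 Queries and Addresses

Let all observed bits be independent and uniform. Take $\tau_i=\lceil e_i\rceil$, so that $|\tau_i|\le D$, and define $P_m$ as before. Each integer $m\ge D+1$ is a *round*. Its coin $\xi_m$ consists of the first bits of $o_{1,m-\tau_1}$ and $o_{2,m-\tau_2}$. Thus $\xi_m$ is part of $P_m$ and is uniform given $P_{m-1}$.

A round has $n$ *queries*. Query $(m,l)$ is answered by agent $j=j(l)$ at stage $m+\lfloor\bar d_j\rfloor$. At that stage the agent knows $o_{i,t}$ if and only if

$$t\le m-\tau_i+\nu_{li},\qquad\text{where }\ \nu_{li}=\tau_i+\lfloor\bar d_j\rfloor-d_{ij}.$$

We have $\tau_i\ge\lceil d_{ij}-\bar d_j\rceil=d_{ij}-\lfloor\bar d_j\rfloor$, with equality for $i=l$. Therefore

$$0\le\nu_{li}\le2D,\qquad \nu_{ll}=0. \tag{4.1}$$

So every query of round $m$ knows $P_m$, and query $(m,l)$ knows nothing of observation stream $l$ beyond $P_m$.

The *address* $X_{m,l}$ is the set of bit positions of the observations $o_{i,t}$ with

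$$m-\tau_i+[i\le l]<t\le m-\tau_i+\nu_{li},$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise. It satisfies

$$|X_{m,l}|\ge\sum_ir_i(\nu_{li}-1)\ge\sum_ir_i(e_i+\bar d_j-d_{ij}-2)=\lambda-2r. \tag{4.2}$$

We also refer to query $(m-1,n)$ as $(m,0)$. The addresses $X_{m,0},\dots,X_{m,n}$ all lie among the $2Dr$ bits of $P_{m+2D}\setminus P_m$.

Next we assign bit patterns to queue cells. Let $F$ be an invertible linear map on $\mathbb F_2^\mu$, and let $z_x=F^xz_0$ be an orbit of exact period $N\ge3$. Let $G_i:\mathbb F_2^\mu\to\mathbb F_2^{2Dr_i}$ be linear maps. For $0\le l\le n$, the *pattern* $\chi_l(z)$ fills the stream-$i$ positions of $X_{m,l}$, in order, with an initial segment of

$$G_iz\quad\text{if } i\le l,\qquad\qquad G_iF^{-1}z\quad\text{if } i>l.$$

In particular $\chi_0(z)=\chi_n(F^{-1}z)$. We call these data a *coding of length $N$* if $\chi_1,\dots,\chi_n$ are injective.

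Consecutive addresses have the following two properties, for $1\le l\le n$.

- **(A1)** The patterns $\chi_{l-1}(z)$ and $\chi_l(z)$ agree on $X_{m,l-1}\cap X_{m,l}$.
- **(A2)** Query $(m,l)$ knows no bit in $X_{m,l-1}\setminus X_{m,l}$.

To see this, consider a stream $i\ne l$. Both addresses start at the same position and are filled from the same word, and $X_{m,l}$ extends as far as query $(m,l)$ can see. In stream $l$, by (4.1), $X_{m,l}$ is empty and the query sees nothing outside $P_m$.

**Lemma 2.** *If $\mu=\lceil\lambda\rceil-3r\ge2$, there is a coding of length $N=2^\mu-1$.*

*Proof.* Let $F$ be multiplication by a primitive element of the field with $2^\mu$ elements, and let $z_0=1$. Choose the maps $G_i$ independently and uniformly. For $z\ne0$, the pattern $\chi_l(z)$ is then uniform. By (4.2), the expected number of pairs $(l,z)$ with $1\le l\le n$, $z\neq0$ and $\chi_l(z)=0$ is less than $n2^{\mu-\lambda+2r}\le n2^{1-r}\le1$. So some choice makes all the linear maps $\chi_l$ injective. □

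### 4.4 The Audited Model

Fix a queue game and a coding. Every action has $n$ slots with values in $C\times\Gamma$. The answer $(c_{m,l},g_{m,l})$ to query $(m,l)$ is slot $l$ of the corresponding action. We say that an address *shows* a pattern if the observed bits there equal it. A round $m\ge D+2$ is *valid* if the following conditions hold.

- **(V1)** The controls $c_{m,1},\dots,c_{m,n}$ have a common value $c$, and $(c_{m,0},\xi_m,c)\in E$.
- **(V2)** If $c$ is not erasing, then for all $1\le l\le n$ and $z\ne z_0$: whenever $X_{m,l-1}$ shows $\chi_{l-1}(z)$ and $X_{m,l}$ shows $\chi_l(z)$, we have $g_{m,l}=g_{m,l-1}$.
- **(V3)** If $X_{m,n}$ shows $\chi_n(z_0)$, then $g_{m,n}=\mathrm{in}(c)$. If it shows anything else and $c$ is erasing, then $g_{m,n}=\bot$. If it shows $\chi_n(z_{N-1})$, then $g_{m,n}=\mathrm{out}(c)$.

A small state cannot store an address, so the team must help to check (V2). By (A1), the combined patterns on $X_{m,l-1}\cup X_{m,l}$ form a linear code. Fix $2Dr$ parity checks, some possibly trivial, that define this code. At stage $m+2D$, agent 1 uses one more action slot to announce a *certificate* $\gamma\in\{1,\dots,2Dr\}^n$ for round $m$. By then it knows all addresses of the round.

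The round *passes test $\gamma$* if (V1) and (V3) hold and, for every $l$, at least one of the following is true:

- $c$ is erasing,
- $g_{m,l}=g_{m,l-1}$,
- $X_{m,l}$ shows $\chi_l(z_0)$,
- check number $\gamma_l$ of the $l$-th code is violated.

An invalid round passes no test. A valid round passes test $\gamma$ if each $\gamma_l$ names a violated check whenever there is one. Given $\gamma$ in advance, the test can be run in one pass over stages $m-D,\dots,m+D$. It stores a clock, $n+1$ answers, the coin, $n$ parities, and $n+1$ flags for comparisons with fixed patterns.

The model groups the rounds $m\ge D+2$ into blocks of $4D$. For each block, it secretly draws a round and a guess $\gamma$, uniformly and independently, and runs that test. If the test is not passed and the announced certificate equals the guess, the model *fails*. The reward is 1 until failure and 0 forever after. The observations remain uniform throughout.

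At most two audits are in progress at a time. The state holds these audits, the current joint observation, a counter with $O(D)$ values and a failure flag. Hence

$$|\mathcal S|\le2^r(Dr|C||\Gamma|)^{O(1)},\qquad|\mathcal A|\le(Dr|C||\Gamma|)^{O(1)}. \tag{4.3}$$

Given the game and the coding, the model can be written down in time polynomial in these bounds.

The secret draws are independent of all observations and actions. Conditionally on those, each block that contains an invalid round causes failure independently, with probability at least

$$\zeta=\frac1{4D(2Dr)^n}.$$

**Lemma 3.** *If the player can move forever from some configuration against every adversary, then the audited model has a perfect policy.*

*Proof.* Use that configuration in round $D+1$, and follow the player's strategy on the later coins. The resulting configuration $(c_m,q_m)$ is a function of $P_m$, so every query of round $m$ can compute it. Query $(m,l)$ answers $(c_m,q_m(x))$ if its address shows $\chi_l(z_x)$, and $(c_m,\bot)$ if it shows no such pattern. This is well defined because $\chi_l$ is injective.

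Conditions (V1), (V3), and (V2) for $l\ge2$ are immediate. For $l=1$ and $z=z_x$ with $1\le x<N$, condition (V2) reads $q_m(x)=q_{m-1}(x-1)$. If $z$ is outside the orbit, then so is $F^{-1}z$, and both answers are blank. Thus every round is valid. Agent 1 names violated checks whenever possible, so the model never fails. □

For the converse, fix any deterministic joint policy and a sequence of observations. An *$m$-extension* is any sequence of observations with the same prefix $P_m$. Round $m$ is *clean* if it is valid in every $m$-extension. Cell $x$ *holds $g$ in round $m$* if $g_{m,n}=g$ in every $m$-extension in which $X_{m,n}$ shows $\chi_n(z_x)$. Both notions depend only on $P_m$. Such extensions always exist, so a cell holds at most one symbol.

**Lemma 4.** *Suppose that round $m$ is clean.*

1. *Its control has the same value $c_m$ in all $m$-extensions.*
2. *In round $m$, cell $0$ holds $\mathrm{in}(c_m)$ and cell $N-1$ holds $\mathrm{out}(c_m)$.*
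3. *Let $1\le x<N$. If $c_m$ is erasing, cell $x$ holds $\bot$ in round $m$. Otherwise, if cell $x-1$ holds $g$ in round $m-1$, then cell $x$ holds $g$ in round $m$.*

*Proof.* The common control equals $c_{m,l}$, which by (4.1) does not depend on stream $l$ outside $P_m$. Changing the streams one at a time proves part 1. Part 2 and the erasing case of part 3 follow from (V3).

For the remaining case we show, by induction on $l$, that $g_{m,l}=g$ in every $m$-extension in which $X_{m,l}$ shows $\chi_l(z_x)$. For $l=0$ this follows from the hypothesis, since $\chi_0(z_x)=\chi_n(z_{x-1})$ and every $m$-extension is an $(m-1)$-extension.

For $l\ge1$, take such an extension and overwrite the bits in $X_{m,l-1}\setminus X_{m,l}$ according to $\chi_{l-1}(z_x)$. The result is again an $m$-extension. By (A2), $g_{m,l}$ is unchanged. By (A1), $X_{m,l-1}$ now shows $\chi_{l-1}(z_x)$, so $g_{m,l-1}=g$ by induction. Since $z_x\neq z_0$, condition (V2) gives $g_{m,l}=g$. □

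**Lemma 5.** *Fix a deterministic joint policy. Suppose that, for every $m\ge D+1$ and every value of $P_m$, one of the rounds $m+1,\dots,m+K$ is unclean with conditional probability at least $p>0$. Then the expected total reward over the infinite horizon is at most $2^{O(Dr)}K/p$.*

*Proof.* The validity of a round $m'$ depends only on $P_{m'+2D}$. Given $P_{m'}$, an unclean round $m'$ is therefore invalid with probability at least $2^{-2Dr}$. Apply this to the first unclean round after $m$, which is a stopping time. Given $P_m$, one of the next $K$ rounds is then invalid with probability at least $p2^{-2Dr}$.

Divide the audited rounds into epochs of length $K+4D$. Call an epoch *bad* if one of its first $K$ rounds is invalid. This event is determined by the prefix at the end of the epoch. The invalid rounds that witness different bad epochs lie in different blocks. The probability that no audit of a round in the first $J$ epochs causes failure is thus at most

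$$\mathbb E\big[(1-\zeta)^{\#\text{bad epochs among the first }J}\big]\le(1-\zeta p2^{-2Dr})^J.$$

These audits end by stage $J(K+4D)+O(D)$. Summing over $J$ bounds the expected time to failure by $O(D)+(K+4D)2^{2Dr}/(\zeta p)$. □

## 5 Examples

Formula (1.1) simplifies in several cases.

- **$k$-step delay.** If $r_1\ge r_2\ge\dots\ge r_n$, then $e_i=k\max_{j\ne i}r_j/r$, and so
$$\lambda=kr_1\Big(1-\frac{r_1-r_2}{r}\Big).$$
The past joint policy has the optimal exponent exactly when the two largest rates are equal. Moreover $\lambda\le k(2r_2+r_3+\dots+r_n)$, however large $r_1$ is.
- **Two agents.** If $d_{11}=d_{22}=0$, then $\lambda=(d_{12}+d_{21})\,r_1r_2/(r_1+r_2)$. Only the round-trip time matters.
- **Exponent zero.** For each $j$ we have $\sum_ir_i(d_{ij}-\bar d_j)=0$. Hence $\lambda\ge0$, with equality exactly when $d_{ij}$ is the sum of a term in $i$ and a term in $j$. Such a team behaves as a single controller with sensor and actuator delays.

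Table 1 shows that retiming already helps at small delays. Its entries are computed from Definition 3. In the second row, the largest individual decision rule shrinks from $2^{24}$ entries to 64, with no loss of value.

| rates | delays | synchronous width | $\tau$ | $\beta$ | retimed width | $\lambda$ |
|---|---|---|---|---|---|---|
| (1,1) | $k=4$ | 4 | (4,4) | (0,0) | 4 | 4 |
| (8,1) | $k=3$ | 24 | (0,3) | (0,3) | 6 | 16/3 |
| (3,1) | $k=4$ | 12 | (2,4) | (0,2) | 6 | 6 |
| (4,1,1) | $k=2$ | 8 | (1,2,2) | (0,1,1) | 4 | 4 |
| (1,1) | $d_{12}=1,\ d_{21}=19$ | 19 | (10,19) | (0,−9) | 10 | 10 |

Table 1: Widths before and after retiming.

## 6 Future Work

The leading terms of our memory bounds differ by a factor $2^{O(r)}\log(2D)$. This is small for a fixed team with long delays, but not for short delays with very rich sensors. A finer analysis of that regime would be useful.

The lower bounds concern worst-case models. On benchmarks, it may pay to combine retiming with the merging of equivalent past policies [Oliehoek, 2013]; we have not tested this. It also remains to find the exponent when delays are random, or when agents may send messages other than their observations.

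## 7 Conclusions

Planning with delayed communication need not follow the physical clock. Retiming gives a sufficient statistic whose length, apart from a state belief, has the explicit exponent $\lambda$. For fixed integer rates and scaled delays, this exponent is optimal in the worst case, both for the agents' memory at long horizons and for the time needed to decide whether a perfect policy exists.

## A Appendix

### Proof of Theorem 1

**Sufficiency.** Fix a plan and a prefix $P_m$ of positive probability. Put $t=t_m$ and $t'=\max(t,\,m+1-\min_i\tau_i)$. The prefix consists of all joint observations up to stage $t$, together with $y$. Under the plan, those joint observations determine all actions before stage $t$.

Since $\tau_i+\beta_j\ge0$, every stage $u$ with $t\le u<t'$ satisfies $u\le m+\beta_j$ for all $j$. On every trajectory consistent with $P_m$, the action $a_u$ is therefore given by $\varphi$ and $\delta_m$, as a function of observations no later than stage $u$. For any $o_{t+1},\dots,o_{t'}$ that agree with $y$, the chain rule gives

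$$\Pr(s_t,o_{t+1},\dots,o_{t'}\mid o_1,\dots,o_t)=b(s_t)\sum_{s_{t+1},\dots,s_{t'}}\ \prod_{u=t}^{t'-1}\Pr(s_{u+1},o_{u+1}\mid s_u,a_u). \tag{A.1}$$

Normalizing over $s_t$ and these continuations conditions on $y$. All of $P_{m+1}$ lies at or before stage $t'$. Hence the joint law of $s_t$ and the newly revealed observations, given $P_m$, is a function of $(\sigma_m,\delta_m)$. If $m\ge\bar\tau$, then $t'>t$, so $a_t$ and the step reward are functions of $(\sigma_m,\delta_m)$ as well.

The next statistic is computed as follows. Append the new observations to $y$, append $\delta_m$ to $\varphi$, and substitute the new observations into the rules. If $t_{m+1}=t+1$, update $b$ by Bayes' rule with $(a_t,o_{t+1})$, both of which are now known, and drop them from $\varphi$ and $y$.

The planner thus faces a Markov decision process with state $\sigma_m$. By the tower property, its expected total reward equals that of the corresponding joint policy. The stated recursion is the Bellman equation of this process.

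**Size.** A rule for agent $j$ chosen $g\ge1$ steps ago has $\max(0,w_{ij}-g)$ free observations from stream $i$. Since all $r_i\ge1$, it has at most $\max(1,2^{w-g})$ entries. Agent $j$ has at most $\bar\tau+\beta_j\le\kappa$ rules in $\varphi$, hence at most $2^w+\kappa$ entries in total. The list $y$ has at most $\bar\tau-\tau_i\le\kappa$ observations from stream $i$. Each component of $\delta_m$ has at most $2^w$ entries. □

### Proof of Theorem 2

Use the balanced retiming of Lemma 1.

**Part 1.** At stage $u$, agent $j$ stores $\sigma_m$ for $m=u-\beta_j$, together with the arguments (3.1). These and the next arrivals suffice to compute the same data for stage $u+1$. At stage 0 the data are constant. Apart from the belief, they take at most $2^{B+w}\le2^{2B}$ values.

It remains to round the belief. Put $\eta=\varepsilon/(2h(h+\kappa))$, and let $v$ be the unnormalized belief. The agents store a vector $\hat v$ instead. Initially and after each unnormalized Bayes update, they round every positive entry down to a power of $\exp(-\eta/h)$. There are at most $h$ roundings, so

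$$\exp(-\eta)\,v\le\hat v\le v .$$

The positive entries of $v$ are at least $p_{\min}^h$. Each entry of $\hat v$ therefore has $O(h^2L/\eta)$ possible values, which gives the memory bound.

Fix $y$, $\varphi$, $\delta_m$ and a continuation plan, viewed as a function of the observations revealed later. The expected remaining reward is

$$\frac{\sum_sv(s)\Lambda(s)U(s)}{\sum_sv(s)\Lambda(s)}.$$

Here $\Lambda(s)$ is the probability of $y$ when $s_{t_m}=s$, and $U(s)\in[0,h]$ is the expected remaining reward given $s$ and $y$. Neither depends on $v$. Replacing $v$ by $\hat v$ changes the normalized weights by at most $\eta$ in total variation, and so changes the value by at most $h\eta$.

Maximizing over continuation plans shows that $Q_m$ also changes by at most $h\eta$. All agents choose $\delta_m$ greedily for the rounded statistic, with the same tie-breaking. This loses at most $2h\eta$ in $Q_m$ at each step, and hence at most $\varepsilon$ over the $h+\kappa$ steps.

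**Part 2.** A plan is perfect if and only if the step reward is 1 at every step $m\ge\bar\tau$, for every prefix of positive probability. By (A.1), three things depend on $b$ only through its support: whether the step reward is 1, which observations can be revealed next, and the support of the next belief.

The question is therefore a finite safety game with positions $(\operatorname{supp}b,y,\varphi)$. Its rules do not depend on $m$ after the first $\kappa$ steps. It has at most $(\kappa+1)2^{|\mathcal S|+B}$ positions and $2^B$ moves per position. The outcomes of a move are found by enumerating at most $2^{(\kappa+1)r}$ continuations in (A.1). Repeatedly deleting losing positions solves the game in time polynomial in its size. □

### Proof of Theorem 3

Take the coding of Lemma 2, so that $2^{\lambda-3r}-1\le N\le2^{Dr}$. Let $\Gamma=\{0,1\}$. Let the controls be all pairs $(\mathrm{in},\mathrm{out})$, none of them erasing. The relation $E$ requires only that $\mathrm{in}(c')$ be the first bit of the coin. The player can always move. The size bounds and parts 1 and 2 follow from the construction, (4.3) and Lemma 3.

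Designate agent $j(n)$, and suppose that it has $M\le N-3Dr-1$ bits. By conditioning on all random seeds, we may assume that the joint policy is deterministic. If rounds $m-N+1,\dots,m$ are all clean, Lemma 4 shows that in round $m$ each cell $x$ holds the first bit of $\xi_{m-x}$.

Consider the designated agent's memory at stage $m-D$, which is a function of $P_m$. Every observation that reaches the agent later belongs to a stage after $m-2D$. At most $3Dr$ bits of $P_m$ belong to such stages. The memory and these bits determine $g_{m,n}$ as a function of the bits outside $P_m$. They therefore determine the symbols held by the cells.

Consequently, at most $2^{M+3Dr}\le2^{N-1}$ values of the $N$ first coin bits are compatible with all $N$ rounds being clean. Given $P_{m-N}$, these bits are uniform. Lemma 5 applies with $K=N$ and $p=1/2$, and proves part 3. □

### Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound we use the following result of Chandra *et al.* [1981]: for $s(\ell)\ge\ell$, a language decidable in deterministic time $2^{O(s(\ell))}$ is accepted by an alternating Turing machine in space $s(\ell)$. We apply it with $s(\ell)=2^{\mathrm{poly}(\ell)}$. By the usual normalizations, the machine has one tape, halts on every path, and alternates between binary existential and binary universal steps.

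**Simulation.** Fix such a machine and an input of length $\ell<N$ on which it uses fewer than $N$ cells. We define a queue game whose written symbols $\alpha_m=\mathrm{in}(c_m)$ spell out successive machine configurations. Each consists of a marker $\#$ and $N$ tape cells, with the machine state attached to the scanned cell.

Each symbol is a fixed function of a branch bit and three neighboring symbols of the previous configuration:

$$\alpha_m=f(\alpha_{m-N-2},\alpha_{m-N-1},\alpha_{m-N},\text{branch}).$$

The control $c_{m-1}$ contains $\mathrm{out}(c_{m-1})=\alpha_{m-N}$. It also stores the two preceding output symbols, the branch bit, and the type of the current machine step. The relation $E$ enforces the updates of these registers and the following rules.

- If the first coin bit is 1, the game *resets*. The new control is erasing, writes $\#$, and has blank stored symbols. A counter in the control makes the next $\ell$ moves write the input, with the initial state on its first symbol, unless another reset occurs.
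- All other moves write according to $f$. After a reset, this fills the rest of the tape with blanks.
- Whenever $f$ writes $\#$, a new machine step begins. Its branch bit is the second coin bit if the step is universal. Otherwise the player chooses it.
- Accepting configurations repeat. Writing a rejecting state is forbidden.

This game has $|\Gamma|=O(1)$ and $|C|=O(\ell)$.

If the machine accepts, the player can move forever from the reset configuration. Lemma 3 then gives a perfect policy.

If the machine rejects, the adversary can reset once and then choose universal branches so that the player has no move within some finite number $K$ of rounds. Fix any deterministic joint policy. By Lemma 4 and (V1), consecutive clean rounds that begin with a reset define a legal play of the queue game, through their controls and held symbols. The play up to round $m$ depends only on $P_m$, and $\xi_{m+1}$ is uniform given $P_m$.

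Extend the adversary's strategy arbitrarily after an unclean round. From any prefix, the next $K$ coins follow this strategy with probability $4^{-K}$. In that event one of the $K$ rounds is unclean. By Lemma 5, the expected total reward is bounded uniformly over deterministic policies, and hence over randomized ones. Every policy thus has average reward zero.

**Time bound.** By the time hierarchy theorem [Hartmanis and Stearns, 1965], some language is decidable in time $2^{2^\ell}$ but not in time $O(2^{2^{(1-\varepsilon/2)\ell}})$. It has an alternating machine that uses space $2^\ell$.

Given an input of length $\ell$, choose the least $k$ for which Lemma 2 gives $N>2^\ell$. Then $k=O(\ell)$ and $\lambda=\ell+O(1)$. A coding can be found by exhaustive search in time $2^{\mathrm{poly}(\ell)}$. By (4.3), the audited model has size $\mathrm{poly}(\ell)$, and it satisfies the promise. An algorithm with the excluded running time would decide the language in time $2^{2^{(1-\varepsilon)\ell}\mathrm{poly}(\ell)}$, a contradiction. □

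### Proof of Corollary 2

Membership follows from Theorem 2. A language in 2EXPTIME has an alternating machine with space $2^Y$, where $Y\ge2$ is polynomial in the input length. The preceding simulation gives a polynomial-time reduction once a coding of length $N>2^Y$ can be constructed in polynomial time.

Here $\bar d_j=e_i=k/2$ and $\nu_{12}=\nu_{21}=k$. Thus $X_{m,1}$ consists of $k$ bits of stream 2, and $X_{m,2}$ consists of $k-1$ bits of stream 1.

Let $\mu$ be the sum of the first $Y$ primes, which is polynomial in $Y$, and set $k=\mu+1$. Split the $\mu$ coordinates into blocks with these prime lengths. Let $F$ rotate each block by one position, and let $z_0$ have a single 1 in each block. The period $N$ is the product of the primes, which exceeds $2^Y$. Finally, let $G_iz$ be $z$ followed by zeros. Both pattern maps are then injective. □

## References

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

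[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Dave and Malikopoulos, 2019] A. Dave and A. A. Malikopoulos. The prescription approach to decentralized stochastic control with word-of-mouth communication. arXiv:1907.12125, 2019.

[Feige and Shamir, 1989] U. Feige and A. Shamir. Multi-oracle interactive protocols with space bounded verifiers. In *Proc. of the Structure in Complexity Theory Conference*, 1989.

[Hartmanis and Stearns, 1965] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

[Katsikopoulos and Engelbrecht, 2003] K. V. Katsikopoulos and S. E. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 48(4):568–574, 2003.

[Leiserson and Saxe, 1991] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 6:5–35, 1991.

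[Mahajan and Nayyar, 2015] A. Mahajan and A. Nayyar. Sufficient statistics for linear control strategies in decentralized systems with partial history sharing. *IEEE Transactions on Automatic Control*, 60(8), 2015. arXiv:1403.2739.

[Nayyar *et al.*, 2011] A. Nayyar, A. Mahajan, and D. Teneketzis. Optimal control strategies in delayed sharing information structures. *IEEE Transactions on Automatic Control*, 56(7):1606–1620, 2011.

[Nayyar *et al.*, 2013] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7):1644–1658, 2013.

[Oliehoek, 2013] F. A. Oliehoek. Sufficient plan-time statistics for decentralized POMDPs. In *Proc. of the Int. Joint Conference on Artificial Intelligence*, 2013.

[Oliehoek *et al.*, 2008] F. A. Oliehoek, M. T. J. Spaan, and N. Vlassis. Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research*, 32:289–353, 2008.

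[Ooi and Wornell, 1996] J. M. Ooi and G. W. Wornell. Decentralized control of a multiple access broadcast channel: Performance bounds. In *Proc. of the Conference on Decision and Control*, pages 293–298, 1996.

[Peterson and Reif, 1979] G. L. Peterson and J. H. Reif. Multiple-person alternation. In *Proc. of the Symposium on Foundations of Computer Science*, pages 348–363, 1979.

[Sintes *et al.*, 2026] J. Sintes, A. Bušić, and J. Zhu. Structural equivalence and learning dynamics in delayed MARL. arXiv:2605.04345, 2026.

[Varaiya and Walrand, 1978] P. Varaiya and J. Walrand. On delayed sharing patterns. *IEEE Transactions on Automatic Control*, 23(3):443–445, 1978.

[Witsenhausen, 1971] H. S. Witsenhausen. Separation of estimation and control for discrete time systems. *Proceedings of the IEEE*, 59(11):1557–1566, 1971.
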